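# A Short Convergence Proof for Generalized Meta Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta federated learning (FL) trains a shared model that each agent later adapts to its own data by a few gradient steps. Jamali, Saber and Bae stated a convergence theorem for federated averaging (FedAvg) on this objective with any number $\nu$ of fine-tuning steps. We give a short, self-contained proof of that theorem in a corrected form, under the same assumptions and stepsize range and with the same leading term. One telescoping inequality controls the meta functions, and one scalar inequality controls a whole communication round. The correction cannot be avoided: as printed, the theorem is false under partial participation, because its agent-sampling term lacks a factor equal to the number of local updates. Under full participation we recover the printed inequality, with its unspecified constant made explicit.

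## 1 Introduction

In federated learning (FL), $N$ agents train a model through a server while their data stay local [1]. The usual objective is

$$
\min_{w\in\mathbb R^d} f(w):=\frac1N\sum_{i=1}^N f_i(w),\qquad f_i(w):=\mathbb E_{\zeta\sim p_i}[\ell_i(w;\zeta)],
$$

where $p_i$ and $\ell_i$ are the data distribution and the loss of agent $i$. A single model may serve the agents poorly when the $p_i$ differ. Building on model-agnostic meta learning (MAML) [2], Fallah, Mokhtari and Ozdaglar [3] therefore minimized the loss measured after one local gradient step. Jamali, Saber and Bae [4] extended this method, called Per-FedAvg, to $\nu$ steps. They bound the smoothness, bias, variance and dissimilarity of the meta gradients through a series of inductions, some involving fourth moments. For the federated part of the proof they refer to [3].

Several other analyses are close to this setting. Ji, Yang and Liang [5] treat multi-step MAML without local updates. Wang, Yuan, Ying and Yang [6] already questioned the treatment of agent sampling in [3], and reanalyzed the case $\nu=1$ with a slower rate. For FedAvg with unbiased gradients, the correct order of the sampling error is known [7, 8, 9]. A recent proof under a weaker noise condition [10] uses virtual trajectories and a chain of seven lemmas. Beikmohammadi, Khirirat and Magnússon [11] give a short proof for a reinforcement learning analogue of Per-FedAvg. It needs $\nu=1$, full participation and an almost sure bound on the gradient estimates, so it does not yield the theorem of [4].

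This paper proves the corrected theorem from the assumptions alone, and the whole proof is in Appendices A and B. Three choices keep it short.

1. We regard the meta gradient as a Lipschitz function of the fine-tuning path. Smoothness, bias and dissimilarity then come from one inequality applied to three pairs of paths.
2. We condition on the path before computing the variance. The remaining factors are independent, so fourth moments never appear.
3. We use one root-mean-square radius per round. It bounds itself by the triangle inequality, and it controls both the server update and all intermediate iterates. No drift recursion has to be unrolled.

The ingredients have precedents. Comparison of fine-tuning paths is used in [4, 5], and product-form moment bounds appear in [3, 5]. Viewing a round as one perturbed gradient step follows [7], and absorbing the drift into its own bound follows [12]. Our contribution is their economical combination, together with two counterexamples.

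We do not prove the inequality of [4] verbatim in every case, because it is false in some. Section 4 states what must change and proves that the change is necessary.

## 2 Meta FL with Several Fine-Tuning Steps

### 2.1 The Meta Gradient

Fix $\nu\ge1$ and $\alpha\ge0$, and let $T_i(w):=w-\alpha\nabla f_i(w)$. The *fine-tuning path* of agent $i$ from $w$ is $x_0=w$, $x_{l+1}=T_i(x_l)$. The meta functions are

$$
F_i(w):=f_i(x_\nu),\qquad F:=\frac1N\sum_{i=1}^N F_i .
$$

For an arbitrary sequence $y=(y_0,\dots,y_\nu)$, put

$$
\Phi_i(y):=\big(\mathbf I-\alpha\nabla^2f_i(y_0)\big)\cdots\big(\mathbf I-\alpha\nabla^2f_i(y_{\nu-1})\big)\nabla f_i(y_\nu). \tag{1}
$$

Define $\Phi$ in the same way with $f$ in place of $f_i$. By the chain rule, $\nabla F_i(w)=\Phi_i(x)$.

Agent $i$ estimates this gradient from independent batches $\mathcal D_0,\dots,\mathcal D_\nu,\mathcal D'_0,\dots,\mathcal D'_{\nu-1}$ of i.i.d. samples. Their sizes $D_l,D'_l$ are arbitrary and may depend on $i$. Writing $\tilde\nabla$ and $\tilde\nabla^2$ for batch averages, the agent starts at $\tilde x_0=w$ and computes, for $0\le l<\nu$,

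$$
\begin{aligned}
\tilde x_{l+1}&=\tilde x_l-\alpha\tilde\nabla f_i(\tilde x_l,\mathcal D_l),\\
v_\nu&=\tilde\nabla f_i(\tilde x_\nu,\mathcal D_\nu),\qquad
v_l=\big(\mathbf I-\alpha\tilde\nabla^2f_i(\tilde x_l,\mathcal D'_l)\big)v_{l+1}.
\end{aligned}
$$

The estimate is $\tilde\nabla F_i(w):=v_0$.

### 2.2 The Algorithm

**Algorithm 1** (generalized meta FL [4]). Given $w_0$, repeat for $k=0,\dots,K-1$:

1. The server draws a fresh, uniformly random set $\mathcal A_k$ of $m=rN$ agents.
2. Each $i\in\mathcal A_k$ sets $w^i_{k+1,0}=w_k$ and, with fresh batches at every step, computes
$$w^i_{k+1,t+1}=w^i_{k+1,t}-\beta\tilde\nabla F_i(w^i_{k+1,t}),\qquad 0\le t<\tau .$$
3. With $\bar w_{k+1,t}:=\frac1m\sum_{i\in\mathcal A_k}w^i_{k+1,t}$, the server sets $w_{k+1}=\bar w_{k+1,\tau}$.

## 3 Convergence Analysis

The quantity to be bounded is

$$
\mathcal E_K:=\frac1{\tau K}\sum_{k=0}^{K-1}\sum_{t=0}^{\tau-1}\mathbb E\|\nabla F(\bar w_{k+1,t})\|^2 .
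$$

Vector norms are Euclidean and matrix norms are spectral. For a random vector we use the norm $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$, and we call $\mathbb E\|X-\mathbb EX\|^2$ its variance.

### 3.1 Assumptions

The following assumptions come from [4]. They hold for all $i$ and $w$.

**Assumption 1.** $f_i$ is bounded below. Hence $F^*:=\inf F$ is finite.

**Assumption 2.** $f_i$ is $C^2$, $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla f_i(w)\|\le B$.

**Assumption 3.** $\nabla^2f_i$ is $\rho$-Lipschitz.

**Assumption 4.** The single-sample gradient and Hessian are unbiased, and

$$
\mathbb E\|\nabla\ell_i(w;\zeta)-\nabla f_i(w)\|^2\le\sigma_G^2,\qquad
\mathbb E\|\nabla^2\ell_i(w;\zeta)-\nabla^2f_i(w)\|^2\le\sigma_H^2 .
$$

**Assumption 5.** The agents' losses satisfy

$$
\frac1N\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\gamma_G^2,\qquad
\frac1N\sum_i\|\nabla^2f_i(w)-\nabla^2f(w)\|^2\le\gamma_H^2 .
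$$

In [4], the two errors in Assumption 4 are also assumed to have fourth moments at most $\kappa_G$ and $\kappa_H$. Theorem 1 does not need this.

### 3.2 Four Lemmas

Set

$$
a:=1+\alpha L,\qquad c_l:=\alpha\rho Ba^{\nu-1}\quad(0\le l<\nu),\qquad c_\nu:=La^\nu .
$$

The first lemma measures the effect on (1) of changing the path or the loss. The other three are derived from it.

**Lemma 1.** For all sequences $x$ and $y$,

$$
\|\Phi_i(x)-\Phi_i(y)\|\le\sum_{l=0}^\nu c_l\|x_l-y_l\|, \tag{2}
$$

$$
\|\Phi_i(y)-\Phi(y)\|\le a^\nu\|\nabla(f_i-f)(y_\nu)\|+\alpha Ba^{\nu-1}\sum_{l<\nu}\|\nabla^2(f_i-f)(y_l)\|. \tag{3}
$$

Comparing paths from two starting points gives smoothness, with the same constant as in [4].

**Lemma 2.** The gradients of all $F_i$, and hence of $F$, are Lipschitz with constant $L_F:=\sum_{l=0}^\nu c_la^l$.

Comparing the noisy path with the exact one gives the estimation error.

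**Lemma 3.** Define $e_l\ge0$ by $e_0=0$ and $e_{l+1}^2=a^2e_l^2+\alpha^2\sigma_G^2/D_l$. Then, for every $w$,

$$
\|\mathbb E\tilde\nabla F_i(w)-\nabla F_i(w)\|\le\mu_i:=\sum_{l=0}^\nu c_le_l,
$$

$$
\mathbb E\|\tilde\nabla F_i(w)-\nabla F_i(w)\|^2\le\sigma_i^2:=\mu_i^2+\Big(B^2+\frac{\sigma_G^2}{D_\nu}\Big)\prod_{l<\nu}\Big(a^2+\frac{\alpha^2\sigma_H^2}{D'_l}\Big)-a^{2\nu}B^2 .
$$

Comparing each agent's path with that of the average loss gives the dissimilarity.

**Lemma 4.** For every $w$, we have $\frac1N\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\gamma^2$, where

$$
\gamma:=a^\nu\gamma_G+\nu\alpha Ba^{\nu-1}\gamma_H+\alpha\gamma_G\sum_{l=0}^\nu c_l\sum_{j<l}a^j .
$$

*Proofs:* See Appendix A. ∎

### 3.3 Convergence Result

Let $\mu:=\max_i\mu_i$ and $\sigma:=\max_i\sigma_i$. Let $\theta:=\frac{1-r}{r(N-1)}\in[0,1]$, with $\theta:=0$ if $N=1$.

**Theorem 1.** Under Assumptions 1–5, Algorithm 1 with $0<\beta\le1/(10\tau L_F)$ satisfies

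$$
\begin{aligned}
\mathcal E_K\le{}&\frac{4(F(w_0)-F^*)}{\beta\tau K}+4\beta L_F\Big(\frac{\sigma^2}m+\tau\theta\gamma^2\Big)\\
&+15\beta^2L_F^2(\tau-1)\big(\sigma^2+(\tau-1)\gamma^2\big)+15\mu^2 .
\end{aligned} \tag{4}
$$

*Proof:* See Appendix B. ∎

**Remark 1.** Batches of size at least $1/\epsilon$ give $\mu^2=\mathcal O(\epsilon)$. For $r=1$, the choice $\beta=\Theta(\epsilon)$, $\tau=\Theta(\epsilon^{-1/2})$ then gives $\mathcal E_K=\mathcal O(\epsilon)$ after $K=\Theta(\epsilon^{-3/2})$ rounds, as claimed in [4]. For fixed $r<1$, the same accuracy is reached with $\beta\tau=\Theta(\epsilon)$ and $K=\Theta(\epsilon^{-2})$. This agrees with the rate in [6] for $\nu=1$.

**Remark 2.** Appendix B uses the estimator only through the two bounds of Lemma 3. Thus (4) holds for any estimator with bias at most $\mu$ and mean squared error at most $\sigma^2$. This is the form in which [4] applies its theorem to the first-order and Hessian-free approximations.

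## 4 Relation to the Original Statement

Under the same stepsize condition, the theorem of [4] asserts that

$$
\begin{aligned}
\mathcal E_K\le\frac{4(F(w_0)-F^*)}{\beta\tau K}+\mathcal O(1)\Big(&\beta L_F\big(1+\beta L_F\tau(\tau-1)\big)\sigma_F^2\\
&+\beta L_F\gamma_F^2\big(\theta+\beta L_F\tau(\tau-1)\big)+\mu_F^2\Big).
\end{aligned} \tag{5}
$$

Here $\mu_F$ and $\sigma_F$ are that paper's bias and error constants (see Appendix C), and

$$
\gamma_F^2=15(3\cdot2^{\nu-1}-2)\alpha^2B^2a^{2\nu-2}\gamma_H^2+6(1+\alpha^2L^2)a^{2\nu}\gamma_G^2 .
$$

The factor $\mathcal O(1)$ is not specified there. To express Theorem 1 in these constants, let

$$
C:=\begin{cases}1,&\text{if }a^{2\nu}\le4/3,\\[2pt] a^{\nu-1}\big(1+\binom\nu2\alpha^2\rho B\big),&\text{otherwise.}\end{cases}
$$

In particular, $C=1$ when $\nu=1$.

**Corollary 1.** Under the hypotheses of [4]:

(a) Inequality (5) holds with $\mathcal O(1)=15C^2$ once $\theta$ is replaced by $\tau\theta$.

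(b) It holds as printed, with $\mathcal O(1)=19C^2$, if $\tau=1$ or $\theta\le\beta\tau L_F$. This includes full participation.

*Proof:* See Appendix C. ∎

The next result shows that neither the factor $\tau$ nor a problem-dependent constant can be dispensed with.

**Proposition 1.**

(a) Let $\nu\ge1$, $0\le\alpha<1$ and $1\le m<N$. There is a fixed noiseless problem satisfying Assumptions 1–5 such that, for all admissible $\beta$ and $\tau$,
$$\liminf_{K\to\infty}\mathcal E_K\ge\tfrac13(1-\alpha)^{6\nu}\beta\tau\theta .$$
For this problem, (5) fails for every value of $\mathcal O(1)$ that is independent of $\beta,\tau,K$.

(b) Even for $r=1$ and $\nu=\tau=2$, inequality (5) fails if $\mathcal O(1)$ is read as a universal constant.

*Proof:* See Appendix D. ∎

Part (a) reflects the fact that one set $\mathcal A_k$ serves for all $\tau$ local updates, so its sampling error does not average out within a round. Part (b) traces back to the similarity lemma of [4]. Its proof applies Assumption 5 at intermediate models that differ between agents, whereas the assumption concerns a common point. Lemma 4 avoids this by using a common reference path.

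## 5 Conclusion

We proved convergence of generalized meta FL from a path comparison, a conditional variance computation and a single estimate per round. The proof covers every $\nu$, $\alpha$, batch size and participation rate, and it needs only second moments. It gives the original theorem under full participation, and gives it with a necessary correction under partial participation.

## Appendix A. Proofs of Lemmas 1–4

**Proof of Lemma 1.** In (1), for $f_i$ and for $f$, each matrix factor has norm at most $a$ and the vector factor has norm at most $B$. Replace the factors one at a time. Changing the vector costs at most $a^\nu$ times the norm of the change in the gradient. Changing one matrix costs at most $\alpha Ba^{\nu-1}$ times the norm of the change in the Hessian. This proves (3) and, with the Lipschitz constants $L$ and $\rho$, also (2). ∎

**Proof of Lemma 2.** The map $T_i$ is $a$-Lipschitz. The paths $x,y$ from $w,u$ therefore satisfy $\|x_l-y_l\|\le a^l\|w-u\|$. Apply (2). ∎

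**Proof of Lemma 3.** The difference $\tilde x_{l+1}-x_{l+1}$ equals $T_i(\tilde x_l)-T_i(x_l)$ plus a noise term. Given $\tilde x_l$, the noise is centered and has variance at most $\alpha^2\sigma_G^2/D_l$. Hence $\|\tilde x_l-x_l\|_{\rm rms}\le e_l$, and (2) gives

$$
\|\Phi_i(\tilde x)-\nabla F_i(w)\|_{\rm rms}\le\mu_i. \tag{6}
$$

Now condition on $\tilde x$, which does not involve the batches $\mathcal D_\nu,\mathcal D'_0,\dots,\mathcal D'_{\nu-1}$. We have

$$
v_l=\big(\mathbf I-\alpha\nabla^2f_i(\tilde x_l)\big)v_{l+1}+n_l .
$$

Given also $v_{l+1}$, the vector $n_l$ is an average of $D'_l$ independent centered vectors, each of variance at most $\alpha^2\sigma_H^2\|v_{l+1}\|^2$. It follows that $\mathbb E[v_0\mid\tilde x]=\Phi_i(\tilde x)$ and $\|\mathbb E[v_l\mid\tilde x]\|\le a^{\nu-l}B$. Thus

$$
U_l:=\operatorname{Var}(v_l\mid\tilde x)+a^{2(\nu-l)}B^2
$$

is at least $\mathbb E[\|v_l\|^2\mid\tilde x]$, and so

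$$
U_l\le\Big(a^2+\frac{\alpha^2\sigma_H^2}{D'_l}\Big)U_{l+1},\qquad U_\nu\le B^2+\frac{\sigma_G^2}{D_\nu}. \tag{7}
$$

Since $\mathbb Ev_0=\mathbb E\Phi_i(\tilde x)$, the bias bound follows from (6). The second bound follows from (6), (7) and

$$
\mathbb E\|v_0-\nabla F_i(w)\|^2=\mathbb E\|\Phi_i(\tilde x)-\nabla F_i(w)\|^2+\mathbb EU_0-a^{2\nu}B^2. \qquad∎
$$

**Proof of Lemma 4.** Let $i$ be uniformly random, with fine-tuning path $x^i$ from $w$. Define the deterministic path $y_0=w$, $y_{l+1}=y_l-\alpha\nabla f(y_l)$. Then

$$
x^i_{l+1}-y_{l+1}=T_i(x^i_l)-T_i(y_l)-\alpha\nabla(f_i-f)(y_l).
$$

Assumption 5 applies at each $y_l$, so $\|x^i_l-y_l\|_{\rm rms}\le\alpha\gamma_G\sum_{j<l}a^j$. Adding (2) and (3) gives $\|\nabla F_i(w)-\Phi(y)\|_{\rm rms}\le\gamma$. Replacing the constant vector $\Phi(y)$ by the mean $\nabla F(w)$ cannot increase the left side. ∎

## Appendix B. Proof of Theorem 1

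Fix a round $k$ and condition on everything before it. Write $w=w_k$, $g=\nabla F(w)$, $\mathcal A=\mathcal A_k$ and $w^i_t=w^i_{k+1,t}$. Put

$$
\eta:=\beta\tau,\qquad V:=\theta\gamma^2+\frac{\sigma^2}{m\tau},\qquad Q:=\beta^2L_F^2(\tau-1)\big(\sigma^2+(\tau-1)\gamma^2\big),
$$

and recall that $\eta L_F\le1/10$. For $i\in\mathcal A$ and $t<\tau$, decompose

$$
\tilde\nabla F_i(w^i_t)=\nabla F_i(w)+\xi^i_t+b^i_t, \tag{8}
$$

where $\xi^i_t$ is the estimate minus its mean over the current batches. Given $\mathcal A$, the $\xi^i_t$ are centered and pairwise orthogonal, because the batches are fresh. By Lemmas 2 and 3, each has variance at most $\sigma^2$, and $\|b^i_t\|\le\mu+L_F\|w^i_t-w\|$.

Draw $J$ uniformly from $\mathcal A$, independently of the batches, so that $J$ is uniform on $\{1,\dots,N\}$. Define

$$
\Delta:=\mu+L_F\max_{t<\tau}\|w^J_t-w\|_{\rm rms}.
$$

This is finite because the estimates have bounded second moments, and $\|b^J_t\|_{\rm rms}\le\Delta$. Averaging over $\mathcal A$ is the same as integrating out $J$, so by Jensen's inequality it does not increase $\|\cdot\|_{\rm rms}$.

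**Step 1: the radius.** By (8),

$$
w-w^J_t=\beta\Big(t\nabla F_J(w)+\sum_{s<t}\xi^J_s\Big)+\beta\sum_{s<t}b^J_s .
$$

By orthogonality and Lemma 4, the bracket has second moment at most $t^2(\|g\|^2+\gamma^2)+t\sigma^2$. The triangle inequality gives $\Delta\le\mu+\sqrt{Q+\|g\|^2/100}+\Delta/10$. Since $2(10/9)^2\le5/2$,

$$
\Delta^2\le\tfrac52(\mu^2+Q)+\tfrac1{40}\|g\|^2. \tag{9}
$$

**Step 2: descent.** Averaging (8) gives $w_{k+1}=w-\eta(g+Z+b)$. Here $b$ is the average of the $b^i_t$, so $\|b\|_{\rm rms}\le\Delta$, and

$$
Z=\frac1m\sum_{i\in\mathcal A}(\nabla F_i(w)-g)+\frac1{m\tau}\sum_{i\in\mathcal A}\sum_{t<\tau}\xi^i_t .
$$

The $N$ vectors $\nabla F_i(w)-g$ sum to zero and have mean square $M\le\gamma^2$. Two distinct random ones therefore have expected inner product $-M/(N-1)$. So the first term of $Z$ has variance $\frac Mm\big(1-\frac{m-1}{N-1}\big)=\theta M$ (it vanishes if $N=1$). Hence $\mathbb EZ=0$ and, by orthogonality, $\mathbb E\|Z\|^2\le V$.

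Smoothness gives $F(w+u)\le F(w)+\langle g,u\rangle+\frac{L_F}2\|u\|^2$. Using $\frac12\|g+Z+b\|^2\le\|g+Z\|^2+\|b\|^2$, we obtain

$$
\frac{F(w)-\mathbb EF(w_{k+1})}\eta\ge\|g\|^2-\|g\|\Delta-\tfrac1{10}\big(\|g\|^2+\Delta^2\big)-\eta L_FV. \tag{10}
$$

**Step 3: summation.** For $t<\tau$, Lemma 2 gives $\|\nabla F(\bar w_{k+1,t})\|_{\rm rms}\le\|g\|+\Delta$. Square this and subtract four times (10):

$$
\begin{aligned}
\mathbb E\|\nabla F(\bar w_{k+1,t})\|^2-\frac4\eta\big(F(w)-\mathbb EF(w_{k+1})\big)
&\le-2.6\|g\|^2+6\|g\|\Delta+1.4\Delta^2+4\eta L_FV\\
&\overset{(a)}\le-0.6\|g\|^2+6\Delta^2+4\eta L_FV\\
&\overset{(b)}\le-0.45\|g\|^2+15(\mu^2+Q)+4\eta L_FV .
\end{aligned} \tag{11}
$$

Step $(a)$ uses $6\|g\|\Delta\le2\|g\|^2+4.5\Delta^2$, and step $(b)$ uses (9). Drop the negative term, take total expectations, and average over $t$ and $k$. The values of $F$ telescope, and $F(w_K)\ge F^*$ gives (4). ∎

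## Appendix C. Proof of Corollary 1

This appendix only converts constants, and it uses no lemma of [4].

**Bias and variance.** In [4], $\mu_F=\max_i\mu_{F_i}$ and $\sigma_F=\max_i\sigma_{F_i}$. These constants are nondecreasing in $\sigma_G,\sigma_H$, and they vanish when $\sigma_G=\sigma_H=\kappa_G=\kappa_H=0$. Fix $i$ and put

$$
s_l=\frac{\sigma_H}{\sqrt{D'_l}},\qquad \chi_l=\frac{\kappa_H+3(D'_l-1)\sigma_H^4}{(D'_l)^3},\qquad \chi=\frac{\kappa_G+3(D_\nu-1)\sigma_G^4}{D_\nu^3}.
$$

After nonnegative terms are dropped, the definitions in [4] read

$$
\mu_{F_i}\ge\sum_{l=0}^\nu c_lh_l,\qquad
\sigma_{F_i}^2\ge3a^{2\nu}\Big(\frac{\sigma_G^2}{D_\nu}+L^2h'_\nu\Big)+3B^2d_\nu+6\sqrt{2d'_\nu\chi}.
$$

Here $h_0=0$, $h'_1=\alpha^2\sigma_G^2/D_0$, $d_1=\alpha^2s_0^2$, $d'_1=\alpha^4\chi_0$, and

$$
\begin{aligned}
h_{l+1}&=ah_l+\alpha\sigma_G/\sqrt{D_l},\\
h'_{l+1}&=2(1+\alpha^2L^2)h'_l+2\alpha^2\sigma_G^2/D_l,\\
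d_{l+1}&=2(a+\alpha s_l)^2d_l+2\alpha^2a^{2l}(s_l^2+\rho^2h'_l),\\
d'_{l+1}&\ge64(a^4+\alpha^4\chi_l)d'_l+64\alpha^4a^{4l}\chi_l .
\end{aligned}
$$

By Jensen's inequality, we may lower $\sigma_G$ and $\sigma_H$ if necessary so that $\sigma_G^4\le\kappa_G$ and $\sigma_H^4\le\kappa_H$. Then $s_l^4\le\chi_l$ and $\sigma_G^4/D_\nu^2\le\chi$. Comparing recursions gives $e_l\le h_l$ and $e_l^2\le h'_l$. In particular, $\mu_i\le\mu_{F_i}$.

Let $P_l=\prod_{j<l}(a^2+\alpha^2s_j^2)-a^{2l}$ and $S_l=\alpha\rho a^{l-1}\sum_{j<l}e_j$. Then $P_1=\alpha^2s_0^2$, $S_1=0$, and

$$
P_{l+1}=(a^2+\alpha^2s_l^2)P_l+\alpha^2a^{2l}s_l^2,\qquad S_{l+1}=aS_l+\alpha\rho a^le_l .
$$

Induction with $(p+q)^2\le2p^2+2q^2$ gives $P_l+S_l^2\le d_l$ and $P_l^2\le d'_l$. Therefore

$$
\begin{aligned}
\sigma_i^2&=(La^\nu e_\nu+BS_\nu)^2+B^2P_\nu+(a^{2\nu}+P_\nu)\frac{\sigma_G^2}{D_\nu}\\
&\le2L^2a^{2\nu}h'_\nu+2B^2d_\nu+a^{2\nu}\frac{\sigma_G^2}{D_\nu}+\sqrt{d'_\nu\chi}\ \le\ \sigma_{F_i}^2 .
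\end{aligned}
$$

**Dissimilarity when $a^{2\nu}>4/3$.** Since $\alpha c_\nu\sum_{j<\nu}a^j=a^{2\nu}-a^\nu$,

$$
\gamma\le\Big(1+\tbinom\nu2\alpha^2\rho B\Big)a^{2\nu}\gamma_G+\nu\alpha Ba^{\nu-1}\gamma_H\le C\big(a^{\nu+1}\gamma_G+\nu\alpha Ba^{\nu-1}\gamma_H\big)\le C\gamma_F .
$$

The last step follows by squaring, using $a^2\le2(1+\alpha^2L^2)$ and $\nu^2\le3\cdot2^{\nu-1}-2$.

**Dissimilarity when $a^{2\nu}\le4/3$.** Here we compare $\nabla F_i$ with $\nabla f_i$, an idea also used in [5]. We have $\nabla f_i(x_{l+1})=(\mathbf I-\alpha H_l)\nabla f_i(x_l)$, where $H_l$ is the average Hessian on the segment from $x_l$ to $x_{l+1}$. So $\nabla F_i(w)$ is obtained from $\nabla f_i(w)$ by applying $2\nu$ matrices, each within $\alpha L$ of $\mathbf I$. Their product is within $a^{2\nu}-1\le1/3$ of $\mathbf I$.

For uniformly random $i$, let $\delta=\|\nabla F_i(w)-\nabla f_i(w)\|_{\rm rms}$, and let $g=\nabla F(w)$. Then

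$$
3\delta\le\gamma_G+\|\nabla f(w)\|\le\gamma_G+\|g\|+\delta .
$$

Hence the variance of $\nabla F_i(w)$ is at most

$$
(\gamma_G+\delta)^2\le\tfrac14(3\gamma_G+\|g\|)^2\le\gamma_F^2+\tfrac12\|g\|^2 .
$$

Appendix B uses Lemma 4 only at $w=w_k$, so this bound may replace $\gamma^2$ in (11). The coefficient of $\gamma^2$ there is at most $0.15+0.4=0.55$. The extra $0.275\|g\|^2$ is absorbed by the term $-0.45\|g\|^2$.

In both cases, (4) holds with $(\mu_F,\sigma_F,C\gamma_F)$ in place of $(\mu,\sigma,\gamma)$, which proves part (a). Under either condition of part (b), $\tau\theta\le\theta+\beta L_F\tau(\tau-1)$. Substituting this into (4) proves part (b). ∎

## Appendix D. Proof of Proposition 1

We adapt the familiar scalar quadratic examples for FedAvg (see, e.g., [7, 12]) so that the gradients are bounded. For $R>0$, let $\phi:\mathbb R\to\mathbb R$ be an even function with

$$
\phi''(w)=\min\{1,\max\{0,\,2-|w|/R\}\}.
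$$

Then $\phi'(w)=w$ on $[-R,R]$, and $\phi'(w)=-3R/2$ for $w\le-2R$. Take $f_i(w)=\phi(w)-z_iw$, where $\sum_iz_i=0$ and $|z_i|\le R$. There is no sampling noise, so $\mu_F=\sigma_F=0$. Each $f_i$ is minimized at $z_i$, and Assumptions 1–5 hold with

$$
L=1,\qquad \rho=1/R,\qquad B=5R/2,\qquad \gamma_H=0,\qquad \gamma_G^2=\frac1N\sum_iz_i^2 .
$$

If $x_0,\dots,x_{l-1}\in[-R,R]$, then $x_l=z_i+(1-\alpha)^l(w-z_i)$. If the whole path lies in $[-R,R]$, then

$$
F_i'(w)=\lambda(w-z_i),\qquad\lambda:=(1-\alpha)^{2\nu}\le L_F. \tag{12}
$$

**Part (a).** Choose the $z_i$ with $\gamma_G=1$, and let $R=\max_i|z_i|$ and $w_0=0$. Every fine-tuning step, local update and server average is a convex combination of points of $[-R,R]$. Thus (12) always applies, and $F'(w)=\lambda w$ on this interval. With $q=1-\beta\lambda$,

$$
\bar w_{k+1,t}=q^tw_k+(1-q^t)\bar z_k,\qquad\bar z_k:=\frac1m\sum_{i\in\mathcal A_k}z_i .
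$$

The variable $\bar z_k$ is independent of $w_k$, with mean $0$ and variance $\theta$. Therefore

$$
\mathbb Ew_{k+1}^2=q^{2\tau}\,\mathbb Ew_k^2+(1-q^\tau)^2\theta,\qquad\text{so}\qquad\mathbb Ew_k^2\to\theta\,\frac{1-q^\tau}{1+q^\tau}.
$$

Since $\beta\tau\lambda\le1/10$, we have $q^t\ge0.9$ for $t\le\tau$, and $1-q^\tau\ge0.9\beta\tau\lambda$. It follows that

$$
\liminf_{K\to\infty}\mathcal E_K\ge0.81\lambda^2\cdot0.45\,\theta\beta\tau\lambda\ge\tfrac13\lambda^3\beta\tau\theta .
$$

Take $\beta=\tau^{-2}$, which is admissible for $\tau\ge10L_F$. Letting $K\to\infty$ in (5) would give

$$
\frac{\lambda^3\theta}{3\tau}\le\mathcal O(1)\,\frac{L_F\gamma_F^2(\theta+L_F)}{\tau^2},
$$

which is false for large $\tau$.

**Part (b).** Take $N=3$, $r=1$, $\nu=\tau=2$ and $z=(2,-1,-1)$. Let $\alpha\ge11$ and $R=(\alpha-1)^2\ge100$, so that $\lambda=R^2$.

For $w\in W:=[-1,-0.02]$, every agent has $|x_1|\le2+3\sqrt R\le R$. The endpoint $x_2=z_i+R(w-z_i)$ is at most $-2R$ for agent 1, and it lies in $[-R,R]$ for agents 2 and 3. Hence, on $W$,

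$$
F_1'(w)=-\lambda p,\qquad F_2'(w)=F_3'(w)=\lambda(w+1),\qquad p:=\tfrac32+\tfrac2R\le1.52 .
$$

Take any admissible $\beta$, put $u=\beta\lambda\le1/20$, and start at $w_0=-1+p/(2-u)\in[-0.25,-0.22]$. After one local update all three agents are still in $W$. After two, agent 1 has moved by $2up$ and each of the others by $-up$. Thus $w_k=w_0$ for all $k$, while

$$
F'(w_0)=\frac{\lambda pu}{3(2-u)}\ge\frac{\beta\lambda^2}4 .
$$

The terms with $t=0$ alone give $\mathcal E_K\ge\beta^2\lambda^4/32$. Letting $K\to\infty$ in (5) forces

$$
\mathcal O(1)\ge\frac{\lambda^4}{64L_F^2\gamma_F^2}.
$$

As $\alpha\to\infty$, we have $\lambda\sim L_F\sim\alpha^4$ and $\gamma_F^2\sim12\alpha^6$. The right side grows like $\alpha^2/768$, so no universal constant works. ∎
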